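\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\fR{\mathfrak{R}}
\def\one{\mathbf{1}}

\title{No-Regret Linear Bandits under\\ Every Level of Gap-Adjusted Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear bandits in which the approximation error at each action is at most $\rho$ times its suboptimality gap. Regret of order $\sqrt T$ was known for $\rho=O(1/\sqrt d)$ \citep{liu2024,liu2025}. We show that $\tilde O(\sqrt T)$ regret is achievable for \emph{every} $\rho<1$, on every compact action set in $\R^d$. The minimax regret is bounded above and below in terms of one extremal function of low-rank matrices.

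The bounds are sharp at both ends of the range. With $k$ actions, the rate $O(\sqrt{dT\log(kT)})$ holds up to $\rho=(1-\theta)/\sqrt{d+2}$ for any fixed $\theta>0$, and it fails at $\rho=1/\sqrt d$. For fixed $d$ and large $T$, the minimax regret is $(1-\rho)^{-(d-1)/4}\sqrt T$ up to a logarithmic factor. On finite action sets with a positive gap, the same algorithm has logarithmic regret. The proof replaces least squares by estimators whose bias at the optimal action has a known sign, and combines them with a search for the optimal value.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner repeatedly picks an action $x_t$ from a known set $\cX\subset\R^d$ and sees $y_t=f_0(x_t)+\eta_t$, where $f_0$ is unknown and $\eta_t$ is noise. Write $f^*=\max_x f_0(x)$ and $\Delta(x)=f^*-f_0(x)$. Performance is measured by the cumulative regret
\[
R_T=\sum_{t=1}^T\Delta(x_t).
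\]
Linear bandit theory takes $f_0$ to be linear. If $f_0$ is only uniformly close to a linear function, regret linear in $T$ is unavoidable in general \citep{lattimore2020}. \citet{liu2023} proposed to let the error shrink near the optimum instead.

\begin{definition}[$\rho$-Gap-Adjusted Misspecification ($\rho$-GAM)]\label{def:gam}
Let $0\le\rho<1$. The function $f_0$ is $\rho$-GAM if some $w\in\R^d$ satisfies $|w^\top x-f_0(x)|\le\rho\,\Delta(x)$ for all $x\in\cX$.
\end{definition}

The main theorem of \citet{liu2025} gives regret $O(\sqrt{dT\log(kT)})$ for phased elimination on $k$ actions when $\rho\le1/(16\sqrt d)$. \citet{liu2024} independently reached the same order of $\rho$. They also gave linear-regret examples for $\rho=\tilde\Omega(1/\sqrt d)$, so this order is usually described as optimal.

Those examples rely on having about $T$ nearly orthogonal actions, which the random construction supplies only for $T\le\exp(O(\rho^2d))$. They leave a basic question open:
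\begin{quote}
For a given dimension and a given $\rho<1$, is $\sqrt T$ regret possible without a polynomial dependence on the number of actions, and at what price?
\end{quote}
We show that it is always possible. The price is governed by the following quantity, evaluated near the distortion $\kappa=(1+\rho)/(1-\rho)$.

\begin{definition}[Extremal Size]\label{def:K}
$K(r,\kappa)$ is the largest $n$ for which some real $n\times n$ matrix of rank at most $r$ has zero diagonal and all other entries in $[1,\kappa]$.
\end{definition}

\textbf{Contributions.}
\begin{itemize}
\item For every $\rho<1$ and $\theta\in(0,1]$, we obtain regret $O(\theta^{-2}\sqrt{NT\log(kT)})$ with $N=K(d+1,(1+\theta)\kappa)<\infty$, together with a logarithmic gap-dependent bound (Theorem~\ref{thm:main}). In the first bound, $d\log(\kappa T)$ replaces $\log(kT)$ for infinite action sets.
\item We prove a lower bound $\Omega(\sqrt{K(d,\kappa)T})$ in terms of the same function. For fixed $d$ we find the exact exponent $(d-1)/4$ of $1/(1-\rho)$ in the minimax regret (Theorem~\ref{thm:minimax}).
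\item The constant $1/16$ of \citet{liu2025} can be replaced, for large $d$, by any constant below $1$, but not by $1$. For $\rho=A/\sqrt d\le1/2$ with $A\ge1$, the regret is still at most $d^{O(A^2)}\sqrt{T\log T}$.
\end{itemize}

\textbf{Technical novelty.} Least squares can amplify the approximation error by $\sqrt d$, so the existing self-bounding arguments close only when $\rho\sqrt d$ is small. We never estimate $w$.
\begin{enumerate}
\item The gap functions under which an action $a$ is optimal form a convex cone. We score $a$ with an estimator from the polar cone, so misspecification cannot count against the optimal action.
\item Dividing each column of a matrix by the gap of the corresponding action preserves rank. This reduces the variance of the estimators to a rank problem in which the scale of the gaps plays no role.
\item The estimators need the value $f^*$. We approach it from above, and use a failure of the regret guarantee as evidence that the current guess is too high.
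\end{enumerate}

Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:pre} gives the setup and the algorithms. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:minimax} treats the minimax regret, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:tech} collects technical lemmas and Appendix~\ref{app:inf} handles infinite action sets.

\section{Related Work}\label{sec:rw}

Gap-adjusted misspecification is due to \citet{liu2023}, who showed that LinUCB tolerates $\rho=O(1/(d\sqrt{\log T}))$. The closest works to ours are \citet{liu2024} and \citet{liu2025}, described above. The latter also proves a gap-dependent bound and needs only $O(\log T)$ batches. We know of no earlier $\sqrt T$ guarantee for general action sets beyond $\rho=O(1/\sqrt d)$, apart from the bound $O(\sqrt{kT})$ that ignores the features.

Under uniform misspecification, \citet{du2020} and \citet{lattimore2020} showed how nearly orthogonal features hide a good action. Our lower bounds use their template, as does the one in \citet{liu2024}. \citet{zhang2023} compare a uniform error with the minimal gap, and \citet{maran2026} reduce error amplification for kernels with spectral structure.

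The algorithm borrows several ideas. Choosing the sampling distribution and the estimator together by convex programming is exploration by optimization \citep{ls2020,lg2021}. Estimators with one-sided bias are central to bandit convex optimization \citep{bubeck2017}. We also use inverse gap weighting \citep{abe1999}, the quadratic transform of \citet{catoni2012}, and a variance bonus in the style of \citet{auer2002}. The trace--rank inequality plays the role that it has in \citet{russo2016}. Our clique argument parallels the use of independence numbers for feedback graphs \citep{mannor2011}.

Estimating $K$ is a form of the rank problem for perturbed identity matrices \citep{alon2009}. For small perturbations $\rho$, the known bounds for that problem differ by a factor $\log(1/\rho)$; see \citet{milo2026} for a recent account. Our estimates of $K$ adapt the arguments of \citet{alon2009} and \citet{bronshtein1975}. What is new is that $K$ bounds the regret from above.

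\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Throughout, $\kappa=(1+\rho)/(1-\rho)$, and $C$ is a universal constant that may change from line to line. For a finite set $\cA$, let $\cP(\cA)$ be the set of distributions on $\cA$. For $p\in\cP(\cA)$ and $h:\cA\to\R$, put $p[h]=\sum_xp(x)h(x)$. For a matrix $E$ indexed by $\cA\times\cA$, put $\|E\|_p^2=\sum_{a,x}p(a)p(x)E(a,x)^2$. We write $c_+=\max\{c,0\}$.

\subsection{Problem Setup}

The learner knows $\cX$, $T$ and $\rho$; any upper bound on $\rho$ that is below $1$ may be used in its place. In Sections~\ref{sec:pre} and~\ref{sec:main}, $\cX$ is finite with $k\ge2$ elements. We write $x_*$ for a maximizer of $f_0$. If it is unique, $\Delta_{\min}=\min_{x\ne x_*}\Delta(x)$.

\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{ass:bound}
The maximum of $f_0$ is attained, and $\Delta(x)\le1$ for all $x$. The $\eta_t$ are independent, zero-mean and $1$-sub-Gaussian.
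\end{assumption}

Larger noise is handled by rescaling the rewards.

\begin{assumption}[Comparable Gaps]\label{ass:gam}
For some $w\in\R^d$, the linear gap $g(x)=\max_{x'\in\cX}w^\top(x'-x)$ satisfies $(1-\rho)\Delta(x)\le g(x)\le(1+\rho)\Delta(x)$ for all $x\in\cX$.
\end{assumption}

This is the weak GAM condition of \citet{liu2025}. It follows from Definition~\ref{def:gam}, which forces $w^\top x_*=f^*$. Since $g$ and $\Delta$ vanish together, $g(x)=w^\top(x_*-x)$ for every maximizer $x_*$. Our upper bounds need only Assumption~\ref{ass:gam}, while our lower bounds hold under Definition~\ref{def:gam}.

\subsection{Algorithms}

For $a\in\cA\subseteq\cX$, let $\cC_a(\cA)$ be the set of functions $D:\cA\to[0,\infty)$ for which some $w\in\R^d$ satisfies
\begin{equation}\label{eq:cone}
(1-\rho)D(x)\le w^\top(a-x)\le(1+\rho)D(x)\qquad\text{for all }x\in\cA.
\end{equation}
It is a projection of a polyhedral cone, hence a closed convex cone. Its members vanish at $a$. If $x_*\in\cA$, then the restriction of $\Delta$ to $\cA$ lies in $\cC_{x_*}(\cA)$.

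The next definition asks that no positive function be close to all these cones at once. Fix $\gamma\in(0,1/5]$.

\begin{definition}[Admissibility]\label{def:adm}
A number $\Gamma\ge1$ is $\gamma$-admissible if the following holds. For every nonempty $\cA\subseteq\cX$, every $p\in\cP(\cA)$, every $u:\cA\to[1,\infty)$, and all $D_a\in\cC_a(\cA)$ and $s_a\in[0,\gamma]$ $(a\in\cA)$, the matrix
\begin{equation}\label{eq:E}
E(a,x)=1-\frac{D_a(x)+s_a}{u(x)}
\end{equation}
satisfies $\|E\|_p^2\ge1/\Gamma$.
\end{definition}

\begin{definition}[Design]\label{def:design}
Given $\pi\in\cP(\cA)$ and $z:\cA\times\cA\to\R$, put
\[
b(a)=\Big(\sum_x\pi(x)z(a,x)\Big)_+,\qquad v(a)=\sum_x\pi(x)z(a,x)^2.
\]
The pair $(\pi,z)$ is a design for $p\in\cP(\cA)$ if
\begin{itemize}
\item[(D1)] $\sum_x\pi(x)z(a,x)D(x)\le0$ for all $a\in\cA$ and $D\in\cC_a(\cA)$;
\item[(D2)] $\sum_ap(a)z(a,x)\ge1$ whenever $\pi(x)>0$;
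\item[(D3)] $p[b]\le2/\gamma$ and $p[v]\le4\Gamma$.
\end{itemize}
\end{definition}

In the variables $\pi(x)$ and $\pi(x)z(a,x)$, finding a design is a convex feasibility problem that does not involve $f_0$. Lemma~\ref{lem:design} shows that it is feasible.

Both algorithms use $\gamma$, $\Gamma$ and a confidence level $\delta\in(0,1)$. Set
\[
\alpha=\frac{\delta}{5T},\qquad L=\log\frac{k}{\alpha^2},\qquad \psi(\xi)=1-\xi+\frac{\xi^2}{2}.
\]
Algorithm~\ref{alg:trial} tries to earn an average reward close to a level $\tau$. Algorithm~\ref{alg:level} lowers $\tau$ until this succeeds and then halves the tolerance.

\begin{algorithm}[!htbp]
\caption{$\mathrm{Trial}(\cA,\tau,\epsilon)$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE Set $n=\lceil10^4\Gamma L/\epsilon^2\rceil$, $\lambda=\epsilon/(600\Gamma)$, $s=\gamma\epsilon/100$, and $W_1(a)=1$ for $a\in\cA$.
\FOR{$t=1,\dots,n$}
\STATE Let $p_t\propto W_t$. Find a design $(\pi_t,z_t)$ for $p_t$, with associated functions $b_t,v_t$.
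\STATE Play $x_t\sim\pi_t$ and observe $y_t$. If $\sum_{j\le t}(\tau-y_j)>n\epsilon/4$, return \textsc{fail}.
\STATE For $a\in\cA$, set $\xi_t(a)=\lambda z_t(a,x_t)(\tau-y_t)$ and $\beta_t(a)=\lambda s\,b_t(a)+3\lambda^2v_t(a)$.
\STATE Set $W_{t+1}(a)=W_t(a)(1+\beta_t(a))\psi(\xi_t(a))$ if $\beta_t(a)\le1$, and $W_{t+1}(a)=W_t(a)$ otherwise.
\ENDFOR
\STATE Return \textsc{pass}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Level Search (stopped after $T$ rounds in total)}\label{alg:level}
\begin{algorithmic}[1]
\STATE Play any one action $\lceil4L\rceil$ times. Set $\tau$ to the average observation plus $3/2$.
\FOR{phases $i=1,2,\dots$}
\STATE Set $\epsilon_i=2^{2-i}$ and $\epsilon_i'=50\epsilon_i/\gamma$.
\WHILE{$\mathrm{Trial}(\cX,\tau,\epsilon_i)$ fails}
\STATE $\tau\leftarrow\tau-\gamma\epsilon_i/100$.
\ENDWHILE
\STATE Let $\hat x$ be an action played most often in the trial that passed.
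\STATE If $\epsilon_i'\le2$, run the check $\mathrm{Trial}(\cX\setminus\{\hat x\},\tau,\epsilon_i')$. If it fails, play $\hat x$ in all remaining rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Results of Level Search Algorithm}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:bound} and~\ref{ass:gam} hold with any $\rho\in[0,1)$, and let $\theta\in(0,1]$. Let
\[
N=K\big(d+1,(1+\theta)\kappa\big).
\]
If $\rho\sqrt{d+2}\le1-\theta$, one may take $N=d+2$ instead. Run Algorithm~\ref{alg:level} with $\gamma=\theta/5$ and $\Gamma=50N/\theta^2$. Then, with probability at least $1-\delta$,
\[
R_T\le\frac{C}{\theta^2}\sqrt{NT\log(kT/\delta)}.
\]
If the maximizer is unique, then on the same event
\[
R_T\le\frac{CN\log(kT/\delta)}{\theta^4\Delta_{\min}}.
\]
\end{theorem}

\begin{remark}
Taking $\delta=1/T$ gives bounds in expectation. When $\rho\le1/(16\sqrt d)$, the choice $\theta=1/2$, $N=d+2$ recovers both regret bounds that \citet{liu2025} prove for phased elimination. For every $\rho<1$, $N$ is finite and depends on neither $k$ nor $T$. Lemma~\ref{lem:K} gives explicit estimates.
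\end{remark}

\begin{proof}
Lemmas~\ref{lem:all} and~\ref{lem:small} show that $\Gamma$ is $\gamma$-admissible for the two choices of $N$. Apply Lemma~\ref{lem:regret} and use $L\le C\log(kT/\delta)$.
\end{proof}

\subsection{Regret Analysis}

\begin{lemma}[Regret under Admissibility]\label{lem:regret}
Let $\Gamma$ be $\gamma$-admissible. With probability at least $1-\delta$, Algorithm~\ref{alg:level} has $R_T\le C\gamma^{-1}\sqrt{\Gamma LT}$ and, if the maximizer is unique, $R_T\le C\Gamma L/(\gamma^2\Delta_{\min})$.
\end{lemma}

\begin{proof}
We use conclusions (a)--(c) of Lemma~\ref{lem:trial} below. For the analysis, let a trial cut off by the horizon run to its end.

\textbf{Step 1: The good event.} The initial average is within $1/2$ of its mean except with probability $2e^{-L/2}\le2\alpha$. Since $0\le\Delta\le1$, the initial level then satisfies $0\le\tau-f^*\le2=\epsilon_1$. At most $T-1$ trials start. So with probability at least $1-5\alpha T=1-\delta$, this initial bound holds and (a)--(c) hold for every trial that starts with $\tau\ge f^*$. We work on this event.

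\textbf{Step 2: The level tracks $f^*$.} We show by induction that $0\le\tau-f^*\le\epsilon_i$ throughout phase $i$. If a trial on $\cX$ fails, then $\tau-f^*>\gamma\epsilon_i/100$ by (c). The lowered level therefore stays above $f^*$, and fewer than $100/\gamma$ such failures occur in the phase. When a trial on $\cX$ passes, (b) gives $\tau-f^*\le\epsilon_i/2=\epsilon_{i+1}$. This completes the induction.

The check starts with $\tau-f^*\le\epsilon_i/2=\gamma\epsilon_i'/100$. If it fails, (c) shows that $\cX\setminus\{\hat x\}$ contains no maximizer. Committing to $\hat x$ then causes no further regret.

\textbf{Step 3: Sum over phases.} Phase $i$ has at most $100/\gamma+2$ trials. By (a) and $\epsilon_i'\ge\epsilon_i$, each has regret at most $10^4\Gamma L/\epsilon_i$. Let $I$ be the last phase started, with $I=1$ if none starts. Including the initial rounds,
\begin{equation}\label{eq:sum}
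R_T\le\frac{C\Gamma L}{\gamma\epsilon_I}.
\end{equation}
If $I\ge2$, a trial of phase $I-1$ ran to its full length, so $T\ge10^4\Gamma L/(2\epsilon_I)^2$. Substituting in \eqref{eq:sum} gives the first bound. If $I=1$, it follows from $R_T\le\min\{T,C\Gamma L/\gamma\}\le\sqrt{C\Gamma LT/\gamma}$.

\textbf{Step 4: Gap-dependent bound.} Suppose $\epsilon_i'\le\Delta_{\min}$. By (b), the passing trial on $\cX$ in phase $i$ has average gap at most $\epsilon_i/2<\Delta_{\min}/2$. It thus plays $x_*$ in more than half of its rounds, and $\hat x=x_*$. The check is run because $\Delta_{\min}\le1$. All its actions have gap at least $\Delta_{\min}>\epsilon_i'/2$, so it fails by (b), and no later phase starts.

Hence $I=1$ or $100\epsilon_I/\gamma=\epsilon_{I-1}'>\Delta_{\min}$. In both cases \eqref{eq:sum} gives the second bound.
\end{proof}

\subsection{Confidence Analysis}

\begin{lemma}[Guarantees of One Trial]\label{lem:trial}
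Let $\Gamma$ be $\gamma$-admissible, $\tau\ge f^*$ and $0<\epsilon\le2$. Conditionally on the past, with probability at least $1-5\alpha$, $\mathrm{Trial}(\cA,\tau,\epsilon)$ has the following properties.
\begin{itemize}
\item[(a)] Its regret is at most $10^4\Gamma L/\epsilon$.
\item[(b)] If it passes, then $\frac1n\sum_{t\le n}(\tau-f_0(x_t))\le\epsilon/2$.
\item[(c)] If $\cA$ contains a maximizer $x_*$ of $f_0$ and $\tau-f^*\le\gamma\epsilon/100$, then it passes.
\end{itemize}
\end{lemma}

\begin{proof}
All processes below are stopped when the trial ends. Since $(n\epsilon/100)^2\ge nL$, Lemma~\ref{lem:ville} gives, except with probability $2e^{-L/2}\le2\alpha$,
\begin{equation}\label{eq:noise}
\Big|\sum_{j\le t}\eta_j\Big|\le0.01\,n\epsilon\qquad\text{for all }t\le n.
\end{equation}
Put $u=\tau-f_0$, so that $u\ge\Delta\ge0$. If the trial has not failed by round $t$, then \eqref{eq:noise} gives $\sum_{j\le t}u(x_j)\le0.26\,n\epsilon$. This proves (b). A failing round adds at most $1\le0.01\,n\epsilon$ to the regret. The regret is therefore at most $n\epsilon/2\le10^4\Gamma L/\epsilon$, which proves (a).

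Now assume the hypotheses of (c). Then $u=\Delta+s_*$ with $0\le s_*\le s\le0.004$. Let $\E_t$ denote expectation given the history before $x_t$ is drawn. Given that history and $x_t$, the variable $\tau-y_t$ has mean $u(x_t)$ and second moment at most $u(x_t)^2+1\le3$. Together with (D1) and (D2), this yields
\begin{equation}\label{eq:mom}
\E_t\xi_t(a)^2\le3\lambda^2v_t(a),\qquad
\E_t\xi_t(x_*)\le\lambda s\,b_t(x_*),\qquad
\sum_ap_t(a)\E_t\xi_t(a)\ge\lambda\pi_t[u].
\end{equation}
Let $M_t(a)=W_{t+1}(a)/W_t(a)$. It is positive because $\psi\ge1/2$.

\emph{The weight of $x_*$.} We have $\psi(\xi)\psi(-\xi)=1+\xi^4/4\ge1$. If $\beta_t(x_*)\le1$, then by \eqref{eq:mom},
\[
\E_t\frac1{M_t(x_*)}\le\frac{1+\E_t\xi_t(x_*)+\frac12\E_t\xi_t(x_*)^2}{1+\beta_t(x_*)}\le1.
\]
Otherwise $M_t(x_*)=1$. So $1/W_t(x_*)$ is a supermartingale.

\emph{The total weight.} Fix $a$, and write $\beta=\beta_t(a)$ and $\mu=\E_t\xi_t(a)$. By \eqref{eq:mom}, $\mu^2\le\E_t\xi_t(a)^2\le\beta$. If $\beta\le1$, then $|\mu|\le1$ and
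\[
\E_tM_t(a)\le(1+\beta)(1-\mu+\beta/2)\le1-\mu+3\beta.
\]
If $\beta>1$, then $\mu\le\beta$, and again $M_t(a)=1\le1-\mu+3\beta$. By (D3),
\[
3p_t[\beta_t]\le6\lambda s/\gamma+36\lambda^2\Gamma=0.12\,\lambda\epsilon.
\]
Averaging over $a\sim p_t$ and using \eqref{eq:mom} gives $\E_tp_t[M_t]\le\exp(-\lambda(\pi_t[u]-0.12\epsilon))$. Hence
\[
Y_t=\frac1k\sum_{a\in\cA}W_{t+1}(a)\cdot\exp\Big(\lambda\sum_{j\le t}(\pi_j[u]-0.12\epsilon)\Big)
\]
is a nonnegative supermartingale with $Y_0\le1$.

\emph{Comparison.} By Lemma~\ref{lem:ville}, except with probability $2\alpha$, we have $W_{t+1}(x_*)\ge\alpha$ and $Y_t\le1/\alpha$ for all $t$. Keeping only the term $a=x_*$ in $Y_t$ gives
\[
\sum_{j\le t}\pi_j[u]\le0.12\,n\epsilon+L/\lambda\le0.18\,n\epsilon.
\]
The values of $u$ lie in an interval of length $1$, so the differences $u(x_j)-\pi_j[u]$ are conditionally $1$-sub-Gaussian. Except with probability $\alpha$, all their partial sums are at most $0.01\,n\epsilon$. With \eqref{eq:noise}, we get $\sum_{j\le t}(\tau-y_j)\le0.2\,n\epsilon<n\epsilon/4$ for all $t$, and the trial passes.
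\end{proof}

\subsection{Design Analysis}

It remains to construct designs and to verify admissibility.

\begin{lemma}[Existence of Designs]\label{lem:design}
If $\Gamma$ is $\gamma$-admissible, then every $p\in\cP(\cA)$ with full support has a design.
\end{lemma}

\begin{proof}
Let $\cS$ be the set of pairs $(\pi,Z)\in\cP(\cA)\times\R^{\cA\times\cA}$ such that $\sum_xZ(a,x)D(x)\le0$ for all $a$ and $D\in\cC_a(\cA)$, and
\begin{equation}\label{eq:S}
\sum_ap(a)\Big(\sum_xZ(a,x)\Big)_+\le\frac2\gamma,\qquad
\sum_{a,x}p(a)\frac{Z(a,x)^2}{\pi(x)}\le4\Gamma.
\end{equation}
Here $0/0=0$ and $c/0=\infty$ for $c>0$. With this convention $Z^2/\pi$ is jointly convex, lower semicontinuous, and at least $Z^2$. So $\cS$ is convex and compact. Define the bilinear function
\[
F(\pi,Z;u)=\sum_xu(x)\Big(\sum_ap(a)Z(a,x)-\pi(x)\Big).
\]
We claim that $\max_{\cS}F(\cdot\,;u)\ge0$ for every strictly positive $u$.

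The claim implies the lemma. By continuity it extends to all $u\in\cP(\cA)$. The minimax theorem then gives one $(\pi,Z)\in\cS$ with $\sum_ap(a)Z(a,x)\ge\pi(x)$ for all $x$. By \eqref{eq:S}, $Z(\cdot,x)=0$ wherever $\pi(x)=0$. Thus $\pi$ and $z(a,x)=Z(a,x)/\pi(x)$ form a design.

To prove the claim, scale $u$ so that $\min u=u(x_0)=1$. Use the inner product $\langle h,h'\rangle=p[hh']$ and its norm. Let $\omega_a$ be the projection of the constant function $\one$ onto the closed convex set
\[
V_a=\{(D+s)/u:\ D\in\cC_a(\cA),\ 0\le s\le\gamma\},
\]
and let $h_a=\one-\omega_a$. Every $\omega\in V_a$ satisfies
\[
\langle h_a,\omega\rangle\le\langle h_a,\omega_a\rangle=\langle h_a,\one\rangle-\|h_a\|^2.
\]
Apply this first to large multiples of $D/u$, and then to $0$ and $\gamma/u$. We obtain
\begin{equation}\label{eq:proj}
\langle h_a,D/u\rangle\le0\quad(D\in\cC_a(\cA)),\qquad
\gamma\langle h_a,1/u\rangle_++\|h_a\|^2\le\langle h_a,\one\rangle.
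\end{equation}
Let $m=\sum_ap(a)\langle h_a,\one\rangle$. The matrix $h_a(x)$ has the form \eqref{eq:E}, so $m\ge\sum_ap(a)\|h_a\|^2\ge1/\Gamma$. Define
\[
\pi(x)=\frac{p(x)}{u(x)}+\big(1-p[1/u]\big)\one\{x=x_0\},\qquad
Z(a,x)=\frac2m\cdot\frac{p(x)h_a(x)}{u(x)}.
\]
The two parts of \eqref{eq:proj} give the cone constraint and the first inequality in \eqref{eq:S}. Since $\pi\ge p/u$ and $u\ge1$,
\[
\sum_{a,x}p(a)\frac{Z(a,x)^2}{\pi(x)}\le\frac4{m^2}\sum_ap(a)\|h_a\|^2\le\frac4m\le4\Gamma.
\]
So $(\pi,Z)\in\cS$. Finally, $\sum_{a,x}p(a)Z(a,x)u(x)=2$ and $\pi[u]=2-p[1/u]\le2$. Hence $F(\pi,Z;u)\ge0$.
\end{proof}

In the next two proofs, fix $\cA,p,u,D_a,s_a$ and $E$ as in Definition~\ref{def:adm}, and let $w_a$ satisfy \eqref{eq:cone} for $D_a$.

\begin{lemma}[Admissibility for Every $\rho$]\label{lem:all}
Let $\theta\in(0,1]$, $\gamma=\theta/5$ and $N=K(d+1,(1+\theta)\kappa)$. Then $50N/\theta^2$ is $\gamma$-admissible.
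\end{lemma}

\begin{proof}
Join distinct $a,x\in\cA$ by an edge if $|E(a,x)|\le\gamma$ and $|E(x,a)|\le\gamma$. Consider the matrix
\[
G(a,x)=\frac{w_a^\top(a-x)}{u(x)}.
\]
Its diagonal is zero. Its rank is at most $d+1$, because each row is an affine function of $x$ divided by $u(x)$. Along an edge, $D_a(x)/u(x)\in[1-2\gamma,1+\gamma]$, so
\[
(1-\rho)(1-2\gamma)\le G(a,x)\le(1+\rho)(1+\gamma).
\]
For $\gamma\le1/5$ we have $(1+\gamma)/(1-2\gamma)\le1+5\gamma$. After rescaling, the restriction of $G$ to a clique therefore has its off-diagonal entries in $[1,(1+\theta)\kappa]$. So every clique has at most $N$ vertices.

By Lemma~\ref{lem:ms}, the ordered pairs that are not edges, including the diagonal, have $p\otimes p$-mass at least $1/N$. Each satisfies $E(a,x)^2+E(x,a)^2\ge\gamma^2$; on the diagonal this holds because $E(a,a)\ge1-\gamma$. Thus $2\|E\|_p^2\ge\gamma^2/N$.
\end{proof}

\begin{lemma}[Admissibility below the Threshold]\label{lem:small}
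Let $\theta\in(0,1]$, $\gamma=\theta/5$ and $\rho\sqrt{d+2}\le1-\theta$. Then $50(d+2)/\theta^2$ is $\gamma$-admissible.
\end{lemma}

\begin{proof}
The matrix
\[
H(a,x)=1-\frac{w_a^\top(a-x)+s_a}{u(x)}
\]
has rank at most $d+2$ and diagonal entries at least $1-\gamma$. By \eqref{eq:cone},
\[
|H(a,x)-E(a,x)|\le\rho D_a(x)/u(x)\le\rho(1-E(a,x)).
\]
So $|H|\le\rho+2|E|$ entrywise. Apply Lemma~\ref{lem:trace} to the matrix $\sqrt{p(a)p(x)}\,H(a,x)$:
\[
1-\theta/5\le\sqrt{d+2}\,\|H\|_p\le1-\theta+2\sqrt{d+2}\,\|E\|_p.
\]
Hence $\|E\|_p^2\ge4\theta^2/(25(d+2))$, which is more than required.
\end{proof}

\section{Results on the Minimax Regret}\label{sec:minimax}

Define
\[
\fR_T(d,\rho)=\sup_{\cX}\ \inf_{\text{learner}}\ \sup_{f_0}\ \E R_T,
\]
where $\cX\subset\R^d$ is compact, the noise is standard Gaussian, and $f_0$ satisfies Assumptions~\ref{ass:bound} and~\ref{ass:gam}.

\begin{theorem}\label{thm:minimax}
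For all $d,T\ge2$, $\rho\in[0,1)$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:sandwich}
\frac18\sqrt{\min\{K(d,\kappa),T\}\,T}\ \le\ \fR_T(d,\rho)\ \le\ \frac C{\theta^2}\sqrt{K(d+1,(1+\theta)\kappa)\,dT\log(\kappa T)}.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(a)] \emph{(Threshold)} Let $d$ be a power of $4$ and $\rho\ge1/\sqrt d$. On some set of $k=d(d+2)/2$ actions, every learner has worst-case expected regret at least $d\sqrt T/12$ for all $T\ge k$.
\item[(b)] \emph{(Fixed dimension)} There are $c_d,C_d>0$, depending only on $d$, such that for $T\ge\kappa^{(d-1)/2}$,
\[
c_d\,\kappa^{(d-1)/4}\sqrt T\le\fR_T(d,\rho)\le C_d\,\kappa^{(d-1)/4}\sqrt{T\log(\kappa T)}.
\]
\item[(c)] \emph{(Growing dimension)} If $\rho\ge1/(2\sqrt d)$, then
\[
\frac18\sqrt{\min\{\lfloor e^{\rho^2d/4}\rfloor,T\}\,T}\le\fR_T(d,\rho)\le\exp\Big(C\rho^2d\log\frac1{\rho(1-\rho)}\Big)\sqrt{T\log T}.
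\]
\end{itemize}
\end{theorem}

\begin{remark}
In (a), $d\sqrt T$ exceeds $\sqrt{dT\log(kT)}$ by an unbounded factor whenever $\log T=o(d)$. So the constant $1$ in the condition $\rho\sqrt{d+2}\le1-\theta$ of Theorem~\ref{thm:main} is best possible.
\end{remark}

\begin{remark}\label{rem:rate}
The two sides of \eqref{eq:sandwich} evaluate $K$ at slightly different points, but they identify the exponential rate in $d$. The function $\phi(\kappa)=\limsup_d d^{-1}\log K(d,\kappa)$ is finite and nondecreasing, so it is continuous outside a countable set. At each continuity point,
\[
\limsup_{d\to\infty}\frac1d\log\sup_{T\ge2}\frac{\fR_T(d,\rho)}{\sqrt{T\log T}}=\frac{\phi(\kappa)}2.
\]
To see this, take $T=K(d,\kappa)$ in the lower bound, and let $\theta\to0$ after $d\to\infty$ in the upper bound. We do not determine $\phi$. For small $\rho$, the exponents in (c) differ by the same factor $\log(1/\rho)$ as in the problem of \citet{alon2009}.
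\end{remark}

\begin{proof}
\textbf{Step 1: Upper bounds.} The upper bound in \eqref{eq:sandwich} is Theorem~\ref{thm:inf}. For (b), take $\theta=1$ and use Lemma~\ref{lem:K}(iii). For (c) with $\rho>1/8$, take $\theta=1$ and use Lemma~\ref{lem:K}(i) with $\kappa\le2/(1-\rho)$.

For (c) with $\rho\le1/8$, take $\theta=\rho$. Then $(1+\rho)\kappa\le(1+2\rho)/(1-2\rho)$. Lemma~\ref{lem:K}(ii) gives $K(d+1,(1+\rho)\kappa)\le\rho^{-2m}$ with $m=\lceil36\rho^2(d+1)\rceil\le C\rho^2d$. Since $\rho^2d\ge1/4$, the remaining factor $C\rho^{-2}\sqrt d\le C\rho^{-3}e^{\rho^2d}$ is absorbed into the exponential.

\textbf{Step 2: Lower bounds.} Each is an application of Lemma~\ref{lem:needle} below.

For \eqref{eq:sandwich}, take a matrix $G$ attaining $K(d,\kappa)\ge2$. Factor $-(1-\rho)G_{ij}=w_i^\top x_j$ with $w_i,x_j\in\R^d$, and take $c=0$.

For (a) and (c), we use unit vectors with $|x_i^\top x_j|\le\rho$ for $i\ne j$, together with $w_i=x_i$ and $c=1$. Lemma~\ref{lem:mub} supplies $d(d+2)/2$ such vectors, which proves (a). For (c), draw $n=\lfloor e^{\rho^2d/4}\rfloor$ independent uniform vectors from $\{\pm1/\sqrt d\}^d$. By Hoeffding's inequality, some pair violates the condition with probability at most $n(n-1)e^{-\rho^2d/2}<1$. If $n=1$, use two orthonormal vectors instead.

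For (b), take unit vectors at pairwise distance at least $h=2/\sqrt\kappa$. Then $1-x_i^\top x_j\in[2/\kappa,2]$, so the lemma applies with $c=(1+\rho)/2$ and $w_i=cx_i$. There are at least $\max\{2,(\kappa/4)^{(d-1)/2}\}$ such vectors. For $\kappa\le4$, two antipodal points suffice. For $\kappa>4$, the caps of Euclidean radius $h<1$ around a maximal separated set cover the sphere, and each has normalized area at most $h^{d-1}$.
\end{proof}

\begin{lemma}[One Hidden Action]\label{lem:needle}
Let $n,T\ge2$. Suppose $x_1,\dots,x_n,w_1,\dots,w_n\in\R^d$ and $c\in\R$ satisfy $w_i^\top x_i=c$ and $c-w_i^\top x_j\in[1-\rho,1+\rho]$ for $j\ne i$. On the first $\min\{n,T\}$ of these actions, every learner has
\[
\E R_T\ge\tfrac18\sqrt{\min\{n,T\}\,T}
\]
for some $\rho$-GAM function satisfying Assumption~\ref{ass:bound}.
\end{lemma}

\begin{proof}
We follow the standard argument of \citet{auer2002}. Assume $n\le T$ and let $\epsilon=\frac12\sqrt{n/T}$. The $x_j$ are distinct because $\rho<1$. The function $f^{(i)}(x_j)=\epsilon(c-\one\{j\ne i\})$ is $\rho$-GAM with parameter $\epsilon w_i$.

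Let $P_i$ be the law of the interaction under $f^{(i)}$, and $P_0$ its law under the constant reward $\epsilon(c-1)$. Let $T_i$ count the plays of $x_i$. Choose $i$ with $\E_{P_0}T_i\le T/n$. Then $\mathrm{KL}(P_0\|P_i)=\epsilon^2\E_{P_0}T_i/2\le1/8$. Pinsker's inequality gives $\E_{P_i}T_i\le T/n+T/4\le3T/4$. So the expected regret under $f^{(i)}$ is at least $\epsilon T/4$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Gap-adjusted misspecification permits $\tilde O(\sqrt T)$ regret for every $\rho<1$. The value $1/\sqrt d$ is the point at which the dependence on the dimension starts to worsen, and beyond it that dependence is described by the extremal function $K$.

Three limitations remain. Level Search updates after every round, so it lacks the $O(\log T)$ batch guarantee of \citet{liu2025}. It works with an explicit list of actions, which for an infinite set is a net of size exponential in $d$. Finally, the explicit exponents in Theorem~\ref{thm:minimax}(c) do not match. By Remark~\ref{rem:rate}, finding the true exponential rate is now a question about matrices alone.

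\appendix

\section{Technical Lemmas}\label{app:tech}

The first five lemmas are known.

\begin{lemma}[Ville's Inequality]\label{lem:ville}
A nonnegative supermartingale that starts at or below $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$. Consequently, if $S_t$ is a martingale with $S_0=0$ and conditionally $1$-sub-Gaussian increments, then $\Pr(\max_{t\le n}S_t>h)\le e^{-h^2/(2n)}$ for $h>0$.
\end{lemma}

\begin{lemma}[Trace and Rank]\label{lem:trace}
Every real square matrix $A$ satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\sum_{i,j}A_{ij}^2$.
\end{lemma}

\begin{lemma}[\citealp{motzkin1965}]\label{lem:ms}
If every clique of a finite simple graph has at most $N$ vertices, then two independent vertices with a common distribution are adjacent with probability at most $1-1/N$.
\end{lemma}

\begin{lemma}[\citealp{calderbank1997}]\label{lem:mub}
If $d\ge4$ is a power of $4$, then $\R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm1/\sqrt d$.
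\end{lemma}

\begin{lemma}[Minkowski--Radon and John; see \citealp{schneider2014}]\label{lem:convex}
Let $Q$ be a nonempty compact convex set of dimension at most $r$, where $r\ge1$, and let $\bar q$ be its centroid. Then $\bar q-(q-\bar q)/r\in Q$ for all $q\in Q$. Also, there are affine coordinates on the affine hull of $Q$ in which $B\subseteq Q\subseteq rB$, where $B$ is the Euclidean unit ball.
\end{lemma}

The function $K$ is nondecreasing in both arguments. Part (ii) of the next lemma is the argument of \citet{alon2009}. Part (iii) applies that of \citet{bronshtein1975} after a rescaling of columns.

\begin{lemma}[Upper Bounds on $K$]\label{lem:K}
Let $r,d\ge1$ and $\kappa\ge1$.
\begin{itemize}
\item[(i)] $K(r,\kappa)\le(2\kappa+1)^r$.
\item[(ii)] If $0<\varrho\le1/4$ and $m=\lceil9\varrho^2r\rceil$, then $K\big(r,\frac{1+\varrho}{1-\varrho}\big)\le\varrho^{-2m}$.
\item[(iii)] $K(d+1,\kappa)\le(2d+2)^d(d\kappa)^{(d-1)/2}$.
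\end{itemize}
\end{lemma}

\begin{proof}
In each part, let $G$ be an $n\times n$ matrix as in Definition~\ref{def:K}, with $n\ge2$.

(i) The columns lie in a space of dimension at most $r$. In the sup norm they have length at most $\kappa$ and pairwise distance at least $1$. Comparing the volumes of balls of radius $1/2$ and $\kappa+1/2$ gives the bound.

(ii) Let $A_{ij}=(1-(1-\varrho)G_{ij})^m$. Then $A_{ii}=1$, and $|A_{ij}|\le\varrho^m$ for $i\ne j$. Write $G_{ij}=w_i^\top x_j$ with $x_j\in\R^r$. Each row of $A$ is a polynomial of degree at most $m$ in $x_j$, so $\operatorname{rank}A\le J:=\binom{r+m}m$. Moreover,
\[
J\varrho^{2m}\le\big(e\varrho^2(1+r/m)\big)^m\le\big(e(\tfrac1{16}+\tfrac19)\big)^m\le\tfrac12.
\]
Lemma~\ref{lem:trace} gives $n^2\le J(n+n^2\varrho^{2m})\le Jn+n^2/2$. Thus $n\le2J\le\varrho^{-2m}$.

(iii) Let $\bar q$ be the centroid of the convex hull of the rows of $G$, and write $\bar q_j=\sum_i\mu_iG_{ij}$ for a probability vector $\mu$. The hull lies in $[0,\kappa]^n$ and has dimension at most $d+1$. So Lemma~\ref{lem:convex} gives
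\[
G_{ij}/(d+2)\le\bar q_j\le\kappa\qquad\text{for all }i,j.
\]
Let $y_j$ be the $j$th column of $G$ divided by $\bar q_j>0$. These points are distinct. They lie in the column space of $G$ and in the hyperplane $\mu^\top y=1$. Their convex hull $P$ therefore has some dimension $m\in[1,d]$. The $i$th coordinate is an affine function $\ell_i$ on $P$ with
\[
\ell_i(y_i)=0,\qquad\ell_i(y_j)\ge1/\kappa\quad(j\ne i),\qquad0\le\ell_i\le d+2\text{ on }P.
\]

Choose affine coordinates in which $B\subseteq P\subseteq dB\subset\R^m$. Then $0<\|\nabla\ell_i\|_2\le(d+2)/2\le2d$. The unit vector $\nu_i=-\nabla\ell_i/\|\nabla\ell_i\|_2$ satisfies $\nu_i^\top(y_i-y_j)\ge1/(2d\kappa)$ for $j\ne i$. So $z_i=y_i+\nu_i$ maximizes $\nu_i^\top z$ over $P'=P+B$, and it lies on the boundary of $P'$. For $i\ne j$,
\[
\|z_i-z_j\|_2^2\ge4(y_i-y_j)^\top(\nu_i-\nu_j)\ge4/(d\kappa).
\]
The open balls of radius $h=(d\kappa)^{-1/2}\le1$ around the $z_i$ are thus disjoint. Since $B\subseteq P'$, they lie in $(1+h)P'\setminus(1-h)P'$. Since $P'\subseteq(d+1)B$, comparing volumes gives
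\[
nh^m\le\big((1+h)^m-(1-h)^m\big)(d+1)^m\le h(2d+2)^m.
\]
As $m\le d$, we conclude that $n\le(2d+2)^dh^{-(d-1)}$.
\end{proof}

\section{Infinite Action Sets}\label{app:inf}

A finite net may miss $x_*$, and then the restriction of $f_0$ to the net need not satisfy Assumption~\ref{ass:gam}. We compare it with a nearby function that does.

\begin{theorem}\label{thm:inf}
Let $\cX\subset\R^d$ be compact and $T\ge2$. Suppose Assumptions~\ref{ass:bound} and~\ref{ass:gam} hold, and let $\theta$ and $N$ be as in Theorem~\ref{thm:main}. Some learner has
\[
\E R_T\le C\theta^{-2}\sqrt{NdT\log(\kappa T)}.
\]
\end{theorem}

\begin{proof}
We may assume $|\cX|\ge2$. Give the span of $\cX-\cX$ the norm whose unit ball is the convex hull of $\cX-\cX$. In this norm $\cX$ has diameter $1$. The linear gap $g$ is $2$-Lipschitz, because it is affine and takes values in $[0,2]$ on $\cX$.

Let $\zeta=(1-\rho)/T$, and let $\cX'\subseteq\cX$ be a maximal $(\zeta/2)$-separated set. It depends only on $\cX$, $\rho$ and $T$. A volume comparison gives
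\[
2\le|\cX'|\le(1+4/\zeta)^d\le(5\kappa T)^d.
\]
Some point of $\cX'$ is within $\zeta/2$ of $x_*$, so $g_0:=\min_{\cX'}g\le\zeta$.

On $\cX'$, define $\Delta'=(1-g_0/g)\Delta$ if $g_0>0$, and $\Delta'=\Delta$ otherwise. Then $\min\Delta'=0$ and
\[
(1-\rho)\Delta'\le g-g_0\le(1+\rho)\Delta',\qquad0\le\Delta-\Delta'\le\frac{g_0}{1-\rho}\le\frac1T.
\]
So $f_0'=f^*-\Delta'$ satisfies both assumptions on $\cX'$ with the same $\rho$, and $|f_0'-f_0|\le1/T$ there.

Run Algorithm~\ref{alg:level} on $\cX'$ with $\delta=1/T$. Feed it $(y_t+\eta_t')/2$, where the $\eta_t'$ are independent standard Gaussians drawn by the learner. The resulting noise is $1$-sub-Gaussian. If the true reward were $f_0'$, Theorem~\ref{thm:main} applied to $f_0'/2$ would give
\[
\E_{f_0'}\sum_t\Delta'(x_t)\le C\theta^{-2}\sqrt{NdT\log(\kappa T)}.
\]
Because of the added Gaussian, the laws of one fed observation under $f_0$ and $f_0'$ have KL divergence at most $1/(2T^2)$, by data processing. By the chain rule and Pinsker's inequality, the two laws of the action sequence are within $1/(2\sqrt T)$ in total variation. Since $0\le\sum_t\Delta'(x_t)\le T$,
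\[
\E_{f_0}R_T\le1+\E_{f_0}\sum_t\Delta'(x_t)\le1+\frac{\sqrt T}2+\E_{f_0'}\sum_t\Delta'(x_t).\qedhere
\]
\end{proof}

\end{document}
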